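# A Short Proof for the Game of Guarding a Convex Target Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the game in which a faster defender protects a closed convex subset of $\mathbb R^n$ from one attacker. We give a short, self-contained proof of the solution stated by Lee and Bakolas, comprising the barrier, both value functions, and the unique saddle point in state feedback strategies. The main step is to replace the target by a single supporting half-space, chosen at the start and never updated. The barrier and the exact value of the capture game then follow from the equality $\|\rho-\gamma\nu\|=\|\gamma\rho-\nu\|$ for unit vectors $\rho,\nu$. We use no maximum principle, verification theorem or limiting argument, and the defender never observes the attacker's input. We also show that each optimal strategy ends the game in finite time against every opponent.

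## I. Introduction

Guarding a target is one of the basic examples in Isaacs' theory of differential games [1]. His geometric method considers the points that the attacker can reach first, and sends both players to the one closest to the target. In [2], Lee and Bakolas apply this method to any closed convex target in $\mathbb R^n$ with a faster defender. Their main result consists of a barrier theorem and the solutions of two games of degree [2, Theorems 1, 3 and 4]. They use Pontryagin's principle to obtain straight paths, Isaacs' method to obtain the barrier, and Danskin's theorem and the Hamilton–Jacobi–Isaacs (HJI) equation to justify the feedback strategies. In [3], Fu and Liu justify the geometric solution for several defenders through viscosity solutions.

The difficulty is to show that the defender succeeds against every path of the attacker, and several direct arguments are known. Petrosyan's parallel pursuit [4] confines the attacker to her initial Apollonius ball, but requires her current input. The same information is used by Zhao and Ji [5, Lemma 2]. In [6], Dorothy *et al.* use positions only and allow nonconvex targets. They enlarge the initial ball by a margin, prove that their control law never degenerates, and derive exponential growth of a Lyapunov function. The value is recovered as the margin tends to zero. In [7], Ivanov and Koshkin obtain the exact value from a discrete-time strategy that confines the attacker to a new tangent half-space at each step. They require a positive capture radius and count endless play as a win for the defenders. These arguments do not address the game of degree in the attacker's winning set.

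Our proof rests on the observation that one half-space suffices for the entire game. Against a fixed half-space, the defender has an explicit law that cannot degenerate before capture. One derivative shows that he concedes nothing, and a second shows that he captures. This gives the barrier and the exact capture value for point capture, with no margin and no knowledge of the attacker's input. The first derivative is also the HJI equation of the capture game, and the attack game satisfies an identity of the same form.

Several ingredients are known. The half-space law is Isaacs' strategy for a flat target, studied for instance by Yan *et al.* [8]. It is also the formal limit of the law in [6] when the enclosing ball becomes a half-space. Support functions of the Apollonius ball are used for parallel pursuit by Azamov [9], and formula (5) below agrees with the gradient computed in [2]. Lemma 3 is the envelope argument of Milgrom and Segal [10], and the squaring step in Theorem 4 appears in [5, Lemma 1]. Our contribution is the reduction to a fixed half-space, together with the termination estimates. None of the results of these papers is assumed.

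Section II states the game. Section III solves the Game of Kind, and Section IV solves the Games of Degree. Section V gives an example, and Section VI concludes. Theorems 1–4 are numbered as in [2], with two signs corrected where indicated.

## II. Problem Formulation

### A. Notation

For $v\ne0$, write $[v]:=v/\|v\|$. The target $\Omega\subset\mathbb R^n$ is nonempty, closed and convex. Let $\mathrm{Proj}$ be the nearest-point projection onto $\Omega$, which is continuous, and let $d(y):=\mathrm{dist}(y,\Omega)$. For $y\notin\Omega$, put $N(y):=[y-\mathrm{Proj}\,y]$. The target lies in the half-space $\{z:\langle N(y),z-\mathrm{Proj}\,y\rangle\le0\}$, so

$$d(z)\ge d(y)+\langle N(y),z-y\rangle\qquad\text{for all } z\in\mathbb R^n. \tag{1}$$

### B. Target-Defense Differential Game in $\mathbb R^n$

We scale time so that the defender $P$ has speed $1$ and the attacker $E$ has speed $\gamma\in(0,1)$. The state $\mathbf x=(x_P,x_E)$ obeys

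$$\dot x_P=u_P,\qquad \dot x_E=\gamma u_E,\qquad \|u_P\|=\|u_E\|=1.$$

Inputs are measurable, and formulas for time derivatives hold almost everywhere. The defender may pass through $\Omega$.

The game ends at the first time $t_f$ at which $x_P=x_E$ (capture) or $x_E\in\Omega$ (attack). Capture alone is a win for $P$, attack alone is a win for $E$, and both together are a tie. A state is *active* if neither condition holds. The initial state $\mathbf x_0=(x_P^0,x_E^0)$ is active. The payoffs of the capture game and the attack game are

$$J_c:=d(x_E(t_f)),\qquad J_a:=\|x_E(t_f)-x_P(t_f)\|.$$

The defender maximizes $J_c$ and minimizes $J_a$, and the attacker does the opposite.

A strategy *guarantees* a bound if, against every measurable input of the opponent, every resulting play ends in finite time and satisfies the bound. If the maximizer guarantees $J\ge V$ and the minimizer guarantees $J\le V$, then $V$ is the value and the two strategies form a saddle point. Our feedback laws are bounded and continuous on open sets of states. Plays therefore exist, by Carathéodory's theorem, until they leave those sets.

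## III. Game of Kind

This section gives one elementary strategy for each player and deduces the winning sets.

### A. Straight Runs and a Fixed Half-Space

Put $r:=x_E-x_P$ and $\rho:=[r]$. The center and radius of the Apollonius ball are

$$\alpha:=\frac{x_E-\gamma^2x_P}{1-\gamma^2},\qquad \beta:=\frac{\gamma\|r\|}{1-\gamma^2},$$

so that

$$\alpha-x_P=\beta\rho/\gamma,\qquad \alpha-x_E=\gamma\beta\rho. \tag{2}$$

The attacker's *lead* in a race to a point $z$ is

$$\ell_z(\mathbf x):=\|z-x_P\|-\|z-x_E\|/\gamma .$$

By the triangle inequality,

$$\|r\|\ge \ell_z+(1/\gamma-1)\|z-x_E\|. \tag{3}$$

**Lemma 1.** *The lead $\ell_z$ has the same sign as $\beta-\|z-\alpha\|$, and it does not decrease while $E$ runs straight to $z$. On such a run, $E$ is not captured before reaching $z$ if $\ell_z(\mathbf x_0)\ge0$, nor at $z$ if $\ell_z(\mathbf x_0)>0$.*

*Proof.* The sign follows from the expansion

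$$\gamma^2\|z-x_P\|^2-\|z-x_E\|^2=(1-\gamma^2)\left(\beta^2-\|z-\alpha\|^2\right).$$

During the run, $\|z-x_E\|/\gamma$ falls at rate $1$, and $\|z-x_P\|$ falls at rate at most $1$. The last assertion now follows from (3). ∎

Next, fix a unit vector $\nu$. The least value of $\langle\nu,\cdot\rangle$ on the Apollonius ball is

$$g_\nu(\mathbf x):=\langle\nu,\alpha\rangle-\beta .$$

The vectors $\rho-\gamma\nu$ and $\gamma\rho-\nu$ have a common length $m\in[1-\gamma,1+\gamma]$, since both have squared length $1+\gamma^2-2\gamma\langle\rho,\nu\rangle$. Set

$$a:=\frac{\rho-\gamma\nu}{m},\qquad b:=\frac{\gamma\rho-\nu}{m},\qquad \kappa:=\frac{\gamma m}{1-\gamma^2}. \tag{4}$$

**Lemma 2.** *Along every play,*

$$\dot g_\nu=\kappa\left(\langle a,u_P\rangle-\langle b,u_E\rangle\right). \tag{5}$$

*If $P$ uses $u_P=a$, then $g_\nu$ does not decrease and $t_f\le(1+\gamma)\|r(0)\|/(1-\gamma)^2$.*

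*Proof.* Differentiating $\alpha$ and $\beta$ gives

$$(1-\gamma^2)\,\dot g_\nu=\gamma\langle\nu,u_E-\gamma u_P\rangle-\gamma\langle\rho,\gamma u_E-u_P\rangle,$$

which is (5). For $u_P=a$ we get $\dot g_\nu=\kappa(1-\langle b,u_E\rangle)\ge0$. Moreover, $w:=\|r\|-\gamma\langle\nu,r\rangle$ satisfies $0\le w\le(1+\gamma)\|r\|$ and

$$\dot w=m\langle a,\gamma u_E-a\rangle\le-(1-\gamma)^2 .$$

This bounds $t_f$. ∎

### B. Barrier Function and Winning Sets

The barrier function of [2] is

$$B(\mathbf x):=d(\alpha)-\beta=\|\alpha-\mathrm{Proj}\,\alpha\|-\beta .$$

Let $\mathcal R_c$, $\mathcal B$ and $\mathcal R_a$ be the sets of active states at which $B$ is positive, zero and negative, respectively. Since $\|\alpha-x_E\|=\gamma\beta$,

$$d(x_E)\ge B+(1-\gamma)\beta,\qquad\text{with } d(x_E)=B \text{ at capture}. \tag{6}$$

**Theorem 1.** *The defender can force a win from $\mathcal R_c$, and the attacker from $\mathcal R_a$. The surface $\mathcal B$ is semipermeable. More precisely:*

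1. *If $B(\mathbf x_0)\ge0$, fix $\nu:=N(\alpha(\mathbf x_0))$. The law $u_P=[\rho-\gamma\nu]$ keeps $B\ge B(\mathbf x_0)$ and captures $E$ in finite time, with $J_c\ge B(\mathbf x_0)$.*
2. *If $B(\mathbf x_0)\le0$, a straight run to $q:=\mathrm{Proj}\,\alpha(\mathbf x_0)$ keeps $B\le0$ and brings $E$ to $\Omega$. If $B(\mathbf x_0)<0$, she arrives uncaptured.*

*Proof.* 1) The vector $\nu$ is defined because $d(\alpha)\ge\beta>0$ at $\mathbf x_0$. By (1) and Lemma 2,

$$B(\mathbf x(t))-B(\mathbf x_0)\ \ge\ g_\nu(\mathbf x(t))-g_\nu(\mathbf x_0)\ \ge\ 0,$$

and $t_f$ is finite. By (6), $x_E\notin\Omega$ as long as $x_E\neq x_P$. Hence the game ends in capture, and $J_c=B(\mathbf x(t_f))\ge B(\mathbf x_0)$.

2) By Lemma 1, $\ell_q(\mathbf x_0)$ has the sign of $-B(\mathbf x_0)$, which gives the claims about arrival. Since $\ell_q$ stays nonnegative, $d(\alpha)\le\|q-\alpha\|\le\beta$ throughout the run. ∎

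For a state in $\mathcal R_c$, define the *capture point*

$$x^\star:=\alpha-\beta N(\alpha)=\mathrm{Proj}\,\alpha+B\,N(\alpha).$$

It lies on the Apollonius sphere, strictly between $\alpha$ and $\mathrm{Proj}\,\alpha$. Thus $d(x^\star)=B$ and $N(x^\star)=N(\alpha)$.

**Corollary 1.** *On $\mathcal R_c$, the capture game has a saddle point, and its value is $V_c=B$.*

*Proof.* By Theorem 1, $P$ guarantees $J_c\ge B(\mathbf x_0)$. Let $E$ run to $x^\star(\mathbf x_0)$ and then to $\mathrm{Proj}\,\alpha(\mathbf x_0)\in\Omega$. By Lemma 1 she is not captured before the second leg, on which $d(x_E)\le B(\mathbf x_0)$. ∎

### C. Barrier Transformation for a Smooth Target

For completeness we include the parametrization of the barrier, which is not used later. The quadratic equation in the proof is that of [2]. The sign under the square root is misprinted there.

**Theorem 2.** *Let $\Omega=\{F\le0\}$, where $F$ is convex and $C^1$ with $\nabla F\ne0$ on $\partial\Omega$, and fix $x_P$. For $z\in\partial\Omega$, put $\nu_z:=[\nabla F(z)]$, $s:=\langle x_P-z,\nu_z\rangle$ and*

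$$\xi(z):=-\gamma^2s+\gamma\sqrt{\gamma^2s^2+(1-\gamma^2)\|x_P-z\|^2}.$$

*Then $z\mapsto\gamma^2x_P+(1-\gamma^2)z+\xi(z)\nu_z$ is a bijection from $\partial\Omega\setminus\{x_P\}$ onto $\{x_E:(x_P,x_E)\in\mathcal B\}$.*

*Proof.* By (6), $\mathcal B$ consists of the states with $B=0$ and $\alpha\notin\Omega$. The points $x_E$ with $\alpha\notin\Omega$ correspond bijectively to pairs $z\in\partial\Omega$, $\xi>0$ through $x_E=\gamma^2x_P+(1-\gamma^2)z+\xi\nu_z$, where $z=\mathrm{Proj}\,\alpha$. By Lemma 1, $B=0$ means $\|x_E-z\|=\gamma\|x_P-z\|$, that is,

$$\xi^2+2\gamma^2s\,\xi-\gamma^2(1-\gamma^2)\|x_P-z\|^2=0 .$$

This equation has the single positive root $\xi(z)$ if $z\ne x_P$, and none otherwise. ∎

## IV. Games of Degree

The strategies of Section III depend on the initial state. We now treat the state feedback strategies of [2], each of which is defined on one winning set. If the opponent's errors carry the state to $\mathcal B$, the player continues with the strategy of Theorem 1. From there, $E$ guarantees $J_c=0$ and $P$ guarantees $J_a=0$.

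The value functions do not depend on time. The HJI equation therefore says that, at each state, $\dot V$ has saddle value zero as a function of $(u_P,u_E)$, attained at the optimal inputs. Differentiability comes from the following lemma.

**Lemma 3.** *On an open subset of a Euclidean space, let $V$ be a Lipschitz function and $G$ a continuous vector field. Suppose that for each $y$ there is a function $\varphi_y\le V$ with $\varphi_y(y)=V(y)$ and $\nabla\varphi_y(y)=G(y)$. Then $V$ is $C^1$ and $\nabla V=G$.*

*Proof.* For small $h$, the function $s\mapsto V(y+sh)$ is Lipschitz on $[0,1]$. At any interior point where it is differentiable, its derivative is $\langle G(y+sh),h\rangle$, because $V-\varphi_{y+sh}$ has a minimum at $y+sh$. Integrating gives $V(y+h)-V(y)=\langle G(y),h\rangle+o(\|h\|)$. ∎

In particular, (1) gives $\nabla d=N$ outside $\Omega$. Below we write $N_E:=N(x_E)$ and $\eta:=(1-\gamma)/(1+\gamma)$.

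### A. Capture Game of Degree

**Theorem 3.** *On $\mathcal R_c$, the value $V_c=\|\alpha-\mathrm{Proj}\,\alpha\|-\beta$ is $C^1$ and satisfies the HJI equation. The strategies*

$$\delta_P^\star:=[x^\star-x_P],\qquad \delta_E^\star:=[x^\star-x_E]$$

*guarantee $J_c\ge V_c(\mathbf x_0)$ and $J_c\le V_c(\mathbf x_0)$, respectively.*

*Proof.* In (4), take $\nu=N(\alpha)$ at the current state. By (2),

$$x^\star-x_P=(\beta/\gamma)(\rho-\gamma\nu),\qquad x^\star-x_E=\beta(\gamma\rho-\nu),$$

so $\delta_P^\star=a$ and $\delta_E^\star=b$. Since $\nabla d=N$, the function $V_c=d(\alpha)-\beta$ is $C^1$, with $\dot V_c=\langle\nu,\dot\alpha\rangle-\dot\beta$. By (5),

$$\dot V_c=\kappa\left(\langle\delta_P^\star,u_P\rangle-\langle\delta_E^\star,u_E\rangle\right). \tag{7}$$

Thus $\dot V_c\ge0$ under $\delta_P^\star$ and $\dot V_c\le0$ under $\delta_E^\star$, which is the HJI equation. By (6), a play can leave $\mathcal R_c$ only at capture, where $V_c=J_c$, or through $\mathcal B$. The latter is impossible under $\delta_P^\star$, and leads to $J_c=0$ under $\delta_E^\star$. Both bounds follow once we know that the play leaves $\mathcal R_c$.

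*Termination.* Apply (1) to the points $x_E,x^\star$ in both orders and add. This gives

$$\langle N_E,b\rangle\le\langle\nu,b\rangle=\frac{\gamma\langle\rho,\nu\rangle-1}{m}\le-\eta .$$

Under $\delta_E^\star$, the distance $d(x_E)$ therefore falls at rate at least $\gamma\eta$. Under $\delta_P^\star$, the first inequality and the identity $\gamma\nu+\kappa b=\gamma\kappa a$ from (4) give

$$\frac{d}{dt}\big(d(x_E)-V_c\big)=\langle\gamma N_E+\kappa b,u_E\rangle-\kappa\le\|\gamma\nu+\kappa b\|-\kappa=-(1-\gamma)\kappa\le-\gamma\eta .$$

Both $d(x_E)$ and $d(x_E)-V_c$ are nonnegative, the latter by (6). In either case the play leaves $\mathcal R_c$ in finite time. ∎

### B. Attack Game of Degree

**Theorem 4.** *For $\mathbf x\in\mathcal R_a$, the lead $\ell_z(\mathbf x)$ has a unique maximizer $x^\dagger$ over $z\in\Omega$, and $x^\dagger$ lies inside the Apollonius ball. The value of the attack game is*

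$$V_a(\mathbf x)=\|x^\dagger-x_P\|-\|x^\dagger-x_E\|/\gamma .$$

*It is $C^1$ on $\mathcal R_a$ and satisfies the HJI equation. The strategies*

$$\theta_P^\star:=[x^\dagger-x_P],\qquad \theta_E^\star:=[x^\dagger-x_E]$$

*guarantee $J_a\le V_a(\mathbf x_0)$ and $J_a\ge V_a(\mathbf x_0)$, respectively.*

*Proof.* Define $V_a:=\max_{z\in\Omega}\ell_z$ at every state. By (3), the maximum is attained and $V_a\le\|r\|$, with equality when $x_E\in\Omega$. The functions $\ell_z$ share a Lipschitz constant, so $V_a$ is Lipschitz. By Lemma 1, $V_a$ has the sign of $-B$, and on $\mathcal R_a$ every maximizer lies inside the Apollonius ball.

Fix $\mathbf x\in\mathcal R_a$ and put $c:=V_a(\mathbf x)>0$. The function

$$z\mapsto\left(\|z-x_E\|+\gamma c\right)^2-\gamma^2\|z-x_P\|^2$$

is nonnegative on $\Omega$ and vanishes there exactly at the maximizers. It is strictly convex, being $(1-\gamma^2)\|z\|^2$ plus a convex function. Hence $x^\dagger$ is unique. It is also continuous in $\mathbf x$, because it is locally bounded and limits of maximizers are maximizers.

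We have $x^\dagger\ne x_E$ since $x_E\notin\Omega$, and $x^\dagger\ne x_P$ since $c>0$. Apply Lemma 3 with $\varphi_{\mathbf x}=\ell_z$, where $z=x^\dagger(\mathbf x)$ is held fixed. It shows that $V_a$ is $C^1$ on $\mathcal R_a$ and

$$\dot V_a=\langle\theta_E^\star,u_E\rangle-\langle\theta_P^\star,u_P\rangle. \tag{8}$$

Thus $\dot V_a\le0$ under $\theta_P^\star$ and $\dot V_a\ge0$ under $\theta_E^\star$, which is the HJI equation. A play can leave $\mathcal R_a$ only with $x_E\in\Omega$, where $V_a=J_a$, or through $\mathcal B$. The latter is impossible under $\theta_E^\star$, and leads to $J_a=0$ under $\theta_P^\star$. Again it remains to show that the play leaves.

*Termination.* Let $L:=\|x^\dagger-x_E\|$ and $q:=\mathrm{Proj}\,x_E$. From $\ell_{x^\dagger}\ge\ell_q$ we get

$$\big(L-d(x_E)\big)/\gamma\le\|x^\dagger-q\|\le L+d(x_E),$$

so $d(x_E)\ge\eta L$. Then (1), with $y=x_E$ and $z=x^\dagger$, gives $\langle N_E,\theta_E^\star\rangle\le-\eta$.

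While the play stays in $\mathcal R_a$, we have $\int_0^t\|u_E-\theta_E^\star\|^2\le2V_a(\mathbf x_0)$. Indeed, the integrand is zero under $\theta_E^\star$, and by (8) it equals $-2\dot V_a$ under $\theta_P^\star$. Integrating $\frac{d}{dt}d(x_E)=\gamma\langle N_E,u_E\rangle$ and using the Cauchy–Schwarz inequality, we obtain

$$0\le d(x_E(t))\le d(x_E^0)-\gamma\eta t+\gamma\sqrt{2V_a(\mathbf x_0)\,t}.$$

This bounds $t$. ∎

**Remark 1 (Sign).** The expression displayed in [2, Theorem 4] is $-V_a$. The sign above is forced by $J_a\ge0$. The point $x^\dagger$ and the two strategies are the same as in [2].

**Remark 2 (Uniqueness).** Let one player use the strategy of Theorem 3 or 4. Suppose the other departs from the corresponding strategy on a set of times of positive measure before the play leaves the winning set. By (7) or (8), the payoff is then strictly worse for that player than the value. Hence any optimal strategy, played against the stated one, agrees with the stated feedback almost everywhere along the play. If it is a continuous feedback, it agrees at $t=0$ as well. Since $\mathbf x_0$ is arbitrary, the saddle point in continuous state feedback strategies is unique on each winning set.

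## V. Illustrative Example

Let $\Omega$ be the closed unit disc in $\mathbb R^2$ and let $\gamma=1/2$. For $x_P^0=(-4,4)$ and $x_E^0=(-1,4)$, we have $\alpha=(0,4)$, $\beta=2$ and $B=1$. The law of Theorem 1 is $u_P=[\rho-(0,\tfrac12)]$. Whatever $E$ does, it keeps her in the half-plane $z_2\ge2$ and captures her by time $18$. She can always reach $x^\star=(0,2)$, so $V_c=1$.

For $x_P^0=(0,7)$ and $x_E^0=(0,2)$, inequality (3) gives $\ell_z\le5-\|z-x_E^0\|\le4$ on $\Omega$. Equality holds at $x^\dagger=(0,1)$, so $E$ wins and $V_a=4$.

## VI. Conclusion

A faster defender can guard a convex target optimally by guarding one fixed supporting half-space. This reduces the barrier theorem and the exact capture value to the two derivatives in Lemma 2. The HJI equations and the optimality and uniqueness of the feedback strategies follow from identities (7) and (8), and each of these strategies ends the game in finite time. The reduction relies on convexity, so it does not recover the results of [6] for nonconvex targets.

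## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] Y. Lee and E. Bakolas, "Guarding a target set from a single attacker in the Euclidean space," arXiv:2109.07075, 2021.

[3] H. Fu and H. H.-T. Liu, "Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation," *Automatica*, vol. 149, 110811, 2023.

[4] L. A. Petrosyan, *Differential Games of Pursuit*. World Scientific, 1993.

[5] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[6] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[7] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

[8] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," arXiv:1909.11881, 2019.

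[9] A. Azamov, "On the quality problem for simple pursuit games with constraint" (in Russian), *Serdica*, vol. 12, pp. 38–43, 1986.

[10] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, no. 2, pp. 583–601, 2002.
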